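\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Data Acquisition without Payments\\ under Known and Unknown Privacy Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a platform that estimates a mean from the data of $n$ privacy-aware agents and rewards them only with the estimate. Cummings, Elzayn, Gkatzelis, Pountourakis, and Ziani described the optimal weights in their quasi-linear model, up to undetermined constants, under three restrictions: the noise level is fixed, the benefit from accuracy is concave and differentiable, and the platform knows the privacy costs. We remove all three.

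For known costs, we solve the non-convex problem of choosing weights and noise together, for arbitrary monotone preferences. The optimum is unique, and in the quasi-linear model it is an explicit function of the largest root of one scalar equation. For unknown costs, we give a dominant-strategy truthful mechanism that rations access to the estimate and uses no payments and no prior. For any $2\le m<n$, it is at least as accurate as a fully informed platform that loses the $m$ cheapest agents and faces costs multiplied by $\ln(n/m)+4.1$. This factor is optimal up to the additive constant. For fixed $m$, no differentially private estimator, linear or not, improves its leading term.
\end{abstract}

\section{Introduction}

People often share sensitive data because they want what will be computed from it. A patient joins a registry to learn about her own condition, and a firm reports its salaries to see the industry average. The platform must then balance two effects. More noise lowers the privacy cost of joining, but it also lowers the value of the statistic, which is the only reason to join.

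Cummings et al.~\cite{CEGPZ} formalized this tension for mean estimation. Their platform releases a weighted average with Laplace noise, and agent $i$ joins if her benefit from the accuracy covers her privacy cost $c_i\eps_i$. Their main theorem says that, at a fixed noise level and for a concave differentiable benefit, the cheapest agents share a common weight $W$ and each remaining agent has weight $K/c_i$. The theorem leaves $W$, $K$, and the size of the pool undetermined, and the noise level is left to a heuristic search.

The theorem also takes the costs as known. This matters because an agent with weight $K/c_i$ can overstate her cost, give up almost no privacy, and still receive the statistic. The known remedy for private costs in such models is to pay the agents~\cite{FMMO}. In this paper we determine the optimum completely, and then ask how much of it can be kept when the platform neither knows the costs nor pays.

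\subsection{Summary of contributions}

We first strengthen the characterization for known costs.
\begin{itemize}
\item In Section~\ref{sec:known}, we find the jointly optimal weights and noise and prove uniqueness (Theorem~\ref{thm:known}). Agents may have different preferences, and we require only that better accuracy never makes an agent less willing to participate. Theorems 1 and 2 of~\cite{CEGPZ} are special cases. For an affine benefit, the optimum is computed exactly in $O(n\log n)$ operations.
\end{itemize}
Our main results concern unknown costs. We give the platform one additional instrument, namely the option to grant an agent access to the estimate with probability less than one.
\begin{itemize}
\item In Section~\ref{sec:unknown}, we show that the known-cost solution can be made truthful by adding a third region of excluded agents (Theorem~\ref{thm:mech}). On every cost profile and for every monotone benefit, the mechanism matches the known-cost optimum computed without the $m\ge2$ cheapest agents and with costs inflated by $\ln(n/m)+4.1$.
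\item We prove matching lower bounds (Theorem~\ref{thm:lower}). Inflation $\ln(n/m)$ is necessary, and no finite inflation suffices for $m=0$. For fixed $m$, inflation $(1-o(1))\ln n$ is necessary for every bounded nontrivial benefit, even with arbitrary private estimators. Deterministic mechanisms that do not ration need inflation $\Omega(\sqrt n)$ (Claim~\ref{clm:noration}).
\end{itemize}
Our upper bound does not cover $m=1$, which we leave open.

\section{Related work}

The closest work is~\cite{CEGPZ}, whose model we use. When each agent's privacy tolerance is a fixed number, the best linear estimator is characterized in~\cite{CEGPZ} and by Chaudhuri, Miagkov, and Courtade~\cite{CMC}, who compute it in $O(n\log n)$ time and prove it minimax up to a constant. Claim~\ref{clm:caps} below is their solution, rederived in the form we need. Cyffers and Ziani~\cite{CZ} compare that estimator with a single privacy level and find a gap of order $\log^2n$, using an equal-revenue construction. Their tolerances are known and do not depend on the accuracy.

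Ghosh and Roth~\cite{GR} initiated the purchase of differential privacy from agents with private costs. Fallah et al.~\cite{FMMO} treat agents who also value accuracy, using payments and a prior on costs. Bassily et al.~\cite{BDSZZ} study payment-free coalitions with locally added noise and commonly known costs. Rewarding contributions with a better or worse model is the ``accuracy shaping'' of Karimireddy, Guo, and Jordan~\cite{KGJ}, who also discuss unverifiable costs; see also~\cite{CZK}. Contributions in those two papers are sample counts. To our knowledge, no earlier payment-free mechanism for private costs has a worst-case guarantee against the optimum of~\cite{CEGPZ}.

We borrow several ideas from mechanism design. The selection of the largest self-supporting outcome follows Tarski~\cite{Tarski} and is familiar from cost sharing~\cite{MS}. Our access probabilities come from the payment identity~\cite{Myerson,AT}, and we sample them in the manner of~\cite{APTT}. Removing the top bidders from a benchmark, and proving lower bounds by averaging over equal-revenue bids, come from competitive auctions~\cite{GHKSW}. A logarithmic loss over a bounded range of values appears in~\cite{LN}. The new difficulty is that the value of the good depends on what the agents contribute. Excluding anyone lowers the accuracy, which can make the others leave, so the mechanism must make up every loss in full. Finally, Claim~\ref{clm:laplace} is a variant of the known optimality of Laplace-type noise~\cite{GRS,GV}.

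\section{Differential Privacy Preliminaries}

Data points lie in $[-1/2,1/2]$.

\begin{definition}[\cite{DMNS}]
A randomized estimator $\hat\mu$ has privacy levels $\eps=(\eps_1,\dots,\eps_n)$ if $\Pr[\hat\mu(d)\in O]\le e^{\eps_i}\Pr[\hat\mu(d')\in O]$ for every measurable $O$, every $i$, and all datasets $d,d'$ that agree outside coordinate $i$.
\end{definition}

A \emph{linear estimator} is $\sum_iw_id_i+Z$, where $w\ge0$, $\sum_iw_i=1$, and $Z$ has density $\frac\eta2e^{-\eta|z|}$. It has privacy levels $\eps_i=w_i\eta$. Conversely, every nonzero $\eps\ge0$ determines a linear estimator through $\eta=\sum_i\eps_i$ and $w=\eps/\eta$. We identify the estimator with $\eps$.

\section{Model}

The data are i.i.d.\ with unknown mean and known variance $\sigma^2>0$. A linear estimator has variance $V=\sigma^2\sum_iw_i^2+2/\eta^2$. We work with its \emph{effective sample size}
\[
\cN(\eps)=\frac{\sigma^2}{V}=\frac{(\sum_i\eps_i)^2}{\sum_i\eps_i^2+\lambda}<n,\qquad \lambda=\frac2{\sigma^2}.
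\]

\subsection{The Known-Cost Model}

Agent $i$ has a non-decreasing \emph{tolerance} $\tau_i:(0,n]\to[0,\infty)$. She accepts level $\eps_i$ in return for effective sample size $N$ if $\eps_i\le\tau_i(N)$. Non-participants have $\eps_i=0$. The platform solves
\begin{equation}\label{eq:program}
\max_{\eps\ge0,\ \eps\neq0}\ \cN(\eps)\qquad\text{s.t.}\qquad \eps_i\le\tau_i(\cN(\eps))\quad\forall i\in[n].
\end{equation}
In the \emph{quasi-linear model} of~\cite{CEGPZ}, a participant has utility $f(V)-c_i\eps_i$ and an outside option $o$. We take $c_i>0$ and assume only that $f$ is non-increasing. This is the case
\[
\tau_i(N)=\max\{B(N),0\}/c_i,\qquad B(N)=f(\sigma^2/N)-o.
\]
We write $\OPT(c)$ for the optimal variance, with $\OPT(c)=\infty$ if the program is infeasible. The privacy-constrained model of~\cite{CEGPZ} is the case of constant tolerances. Agent-specific benefits, outside options, and nonlinear costs also fit Program~\eqref{eq:program}.

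\subsection{The Unknown-Cost Model}

Agents are quasi-linear, and only agent $i$ knows $c_i$. As in~\cite{CEGPZ}, costs are independent of the data, data are reported honestly, and an agent who is not given the estimate gets her outside option. A mechanism maps reported costs to an estimator $\eps$ and to access probabilities $q_i\in[0,1]$. Agent $i$'s utility is
\[
o+q_iB(\cN(\eps))-c_i\eps_i .
\]
Only one estimate is computed, and the access lotteries ignore the data, so the privacy levels are $\eps$. A mechanism may also release nothing, in which case $\eps=q=0$.

The mechanism is \emph{truthful} if reporting $c_i$ is a dominant strategy. It is \emph{individually rational} if doing so always yields utility at least $o$. Let $c_{>m}$ denote $c$ with its $m$ smallest entries deleted.

\begin{definition}
A mechanism has \emph{$m$-inflation $\alpha$} if its variance is at most $\OPT(\alpha\,c_{>m})$ on every profile $c$.
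\end{definition}

We measure the loss by scaling costs because $f$ is arbitrary: a small loss in accuracy can make participation collapse.

\section{Characterizing the Optimal Solution under Known Costs}\label{sec:known}

\paragraph{Re-writing the optimization problem}
We start with tolerances frozen at a vector $\tau\ge0$. Let $\psi(x)=2x-x^2$ for $x\in[0,1]$ and $\psi(x)=1$ for $x>1$. This function is concave and non-decreasing, and $\min\{x,1\}\le\psi(x)\le2x$. Define
\[
\Phi(\tau)=\max_{u\ge0}\ \sum_i\psi(u\tau_i)-\lambda u^2 .
\]
Then $\Phi$ is non-decreasing in each coordinate and $0\le\Phi<n$.

\begin{clm}[cf.~\cite{CEGPZ,CMC}]\label{clm:caps}
Let $\tau\neq0$. There is a unique $u>0$ such that the numbers $x_i=\min\{1,u\tau_i\}$ satisfy $\sum_ix_i(1-x_i)=\lambda u^2$. The unique maximizer of $\cN$ over $0\le\eps\le\tau$ is $\eps=x/u$, and its value is
\[
\Phi(\tau)=\sum_i\psi(x_i)-\lambda u^2=\sum_ix_i .
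\]
\end{clm}

The proofs of all claims are in Appendix~\ref{app:claims}.

\paragraph{A complete characterization}
For the quasi-linear model, define
\[
x_i(\theta)=\min\{1,\theta/c_i\},\qquad M(\theta)=\sum_ix_i(\theta),\qquad D(\theta)=\sum_ix_i(\theta)\bigl(1-x_i(\theta)\bigr).
\]

\begin{thm}\label{thm:known}
Let the tolerances be arbitrary non-decreasing functions.
\begin{enumerate}
\item[(a)] If Program~\eqref{eq:program} is feasible at a fixed $\eta$, its optimum at that $\eta$ is unique. It has the form $w_i=\min\{W,\tau_i(N)/\eta\}$, where $N$ is the optimal value.
\item[(b)] Program~\eqref{eq:program} is feasible if and only if $N\mapsto\Phi(\tau(N))$ has a fixed point in $(0,n]$. In that case there is a greatest fixed point $N^*$, and it is the optimal value. The unique optimum is given by Claim~\ref{clm:caps} applied to $\tau(N^*)$, and its weights are $w_i=\min\{1/N^*,\tau_i(N^*)/\eta^*\}$ with $\eta^*=N^*/u$.
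\item[(c)] In the quasi-linear model, the program is feasible if and only if
\begin{equation}\label{eq:root}
B(M(\theta))\sqrt{D(\theta)}=\sqrt\lambda\,\theta
\end{equation}
has a positive root. In that case it has a largest root $\theta^*$, and
\[
N^*=M(\theta^*),\qquad w_i=\frac{x_i(\theta^*)}{N^*},\qquad \eta^*=\frac{N^*B(N^*)}{\theta^*},\qquad \eps_i=\frac{B(N^*)}{\max\{c_i,\theta^*\}} .
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
Freeze the tolerances at the accuracy of a feasible solution and re-optimize. Accuracy can only improve, so the new solution is feasible too. This exchange replaces the KKT analysis of~\cite{CEGPZ} and uses neither concavity nor continuity. The full proof is in Appendix~\ref{app:known}.
\end{proof}

Part (a) contains the two theorems of~\cite{CEGPZ}. Part (c) determines their constants at the joint optimum: the pool is $\{i:c_i\le\theta^*\}$, $W=1/N^*$, and $K=\theta^*/N^*$. We call $\theta^*$ the \emph{pooling threshold}.

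\paragraph{Finding the optimal value of $\eta$ exactly}

\begin{cor}\label{cor:alg}
If $f$ is affine, the optimal weights and noise can be found by sorting the costs, solving at most $n$ cubic equations, and performing $O(n)$ further operations.
\end{cor}

\begin{proof}
Sort the costs, and let $c_0=0$ and $B(N)=\beta_0-\beta_1/N$. Positive roots of~\eqref{eq:root} have $D(\theta)>0$, so they lie below $c_n$. For $c_t\le\theta<c_{t+1}$ we have $M=t+A_t\theta$ and $D=A_t\theta-Q_t\theta^2$, where $A_t=\sum_{i>t}1/c_i$ and $Q_t=\sum_{i>t}1/c_i^2$. On this interval,~\eqref{eq:root} reads
\[
(\beta_0M-\beta_1)^2(A_t-Q_t\theta)=\lambda\theta M^2,\qquad \beta_0M>\beta_1 .
\]
This equation is cubic in $\theta$. Keep the largest positive root that lies in its interval and satisfies the inequality.
\end{proof}

\paragraph{Properties of the optimal solution}
The optimum can jump when one cost changes. The next claim controls such changes, and its last part is the key to the following section.

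\begin{clm}\label{clm:statics}
In the quasi-linear model, fix all costs except that of agent $i$, and let $y\le y'$. Write $(N,\theta,\eps)$ and $(N',\theta',\eps')$ for the optima at $c_i=y$ and $c_i=y'$.
\begin{enumerate}
\item[(i)] If the program is feasible at $y'$, then it is feasible at $y$, $N\ge N'$, and $\eps_i\ge\eps_i'$.
\item[(ii)] If it is feasible at $y$ and $y'\le\max\{y,\theta\}$, then it is feasible at $y'$ and $\eps'=\eps$.
\item[(iii)] Suppose it is feasible at $y'$. Let $\delta_j=x'_j(1-x'_j)$, where $x'_j=x_j(\theta')$ is evaluated at $c_i=y'$. Then $\theta\ge\bigl(1-\delta_i/\sum_j\delta_j\bigr)\theta'$.
\end{enumerate}
\end{clm}

Thus at most one agent can push the pooling threshold below half its value by understating her cost.

\section{Characterizing the Achievable Accuracy under Unknown Costs}\label{sec:unknown}

\paragraph{A truthful mechanism}
Fix $2\le m<n$ and set
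\[
R=\frac{4n}{m-1},\qquad \alpha=2+\ln R,\qquad b=B/\alpha .
\]
To \emph{solve} a cost vector means to apply Theorem~\ref{thm:known}(c) to it with benefit $b$ in place of $B$. This is equivalent to inflating the costs by $\alpha$. On reports $c$, the mechanism proceeds as follows.
\begin{enumerate}
\item Solve $c_{>m}$. If it is infeasible, release nothing. Otherwise let $N$ be its value and $\theta$ its pooling threshold.
\item For each agent $i$, let $a_1\le\dots\le a_{n-1}$ be the other agents' reports. Solve $(a_m,\dots,a_{n-1})$, which is feasible by Claim~\ref{clm:statics}(i). Call its threshold $\theta_i$, and let $\kappa_i=\max\{a_m,\theta_i\}$. Set
\[
\eps_i=\begin{cases}
b(N)/\max\{a_{m-1},\theta\}&\text{if }c_i\le a_{m-1},\\
b(N)/\max\{c_i,a_m,\theta\}&\text{if }a_{m-1}<c_i\le R\kappa_i,\\
0&\text{if }c_i>R\kappa_i .
\end{cases}
\]
\item Let $e_i(z)$ be the level that agent $i$ would receive by reporting $z$. Compute the linear estimator $\eps$, and give it to agent $i$ with probability
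\[
q_i=\frac{p_i(c_i)}{B(\cN(\eps))},\qquad p_i(z)=z\,e_i(z)+\int_z^\infty e_i(t)\,dt .
\]
\end{enumerate}
The weights again have a pool and a region proportional to $1/c_i$, now followed by a region of excluded agents. The $m$ cheapest agents do not enter step 1. They form a reserve that replaces the excluded data.

\begin{thm}\label{thm:mech}
For every non-increasing $f$ and all $2\le m<n$, the numbers $q_i$ lie in $[0,1]$, and the mechanism is truthful and individually rational. Its $m$-inflation is
\[
2+\ln\frac{4n}{m-1}\ <\ \ln\frac nm+4.1 .
\]
\end{thm}

\begin{proof}[Proof sketch]
The function $e_i$ is non-increasing, and its $1/z$ region spans a ratio of at most $R$. Hence $p_i(c_i)\le(2+\ln R)\,b(N)=B(N)$. It remains to show that $\cN(\eps)\ge N$ despite the exclusions. By Claim~\ref{clm:statics}(iii), all excluded agents but one had very small weight. The $m-1$ cheapest agents make up for these, and the $m$-th cheapest makes up for the exception. See Appendix~\ref{app:mech}.
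\end{proof}

The weights and the noise level are deterministic functions of the reports. The appendix also shows how to run the lotteries without evaluating any integral of $e_i$, so that the mechanism solves at most $2n+1$ cost vectors. When $m$ is a constant fraction of $n$, the inflation is constant.

\paragraph{Matching lower bounds}
We now allow randomized mechanisms, with utilities and variance taken in expectation. In part (b) below, the mechanism may also select any estimator with any privacy levels. Its variance is then replaced by its worst-case mean squared error over data distributions with variance $\sigma^2$. About the agents we assume there only that no service is worth more than $\bar B=\sup_{V>0}f(V)-o$ above the outside option.

\begin{thm}\label{thm:lower}
Consider a truthful, individually rational mechanism with $m$-inflation $\alpha$.
\begin{enumerate}
\item[(a)] If $f-o\equiv1$ and the mechanism uses linear estimators, then $m\geq1$ and
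\[
\alpha\ge\sum_{k=m}^{n-1}\frac1k\ge\ln\frac nm .
\]
\item[(b)] Fix $m\ge0$, $\sigma^2\in(0,1/4)$, and any non-increasing $f$ with $0<\bar B<\infty$. Whatever estimators the mechanism uses, $\alpha\ge(1-o(1))\ln n$ as $n\to\infty$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. It compares the privacy that a fully informed platform can collect from uniformly distributed costs with the bound in the first claim below. The second claim handles general estimators.

\begin{clm}\label{clm:rent}
If the costs are i.i.d.\ uniform on $(0,C]$ and $0\le\bar B<\infty$, every truthful, individually rational mechanism has $\E\sum_i\eps_i\le n\bar B/C$.
\end{clm}

\begin{clm}\label{clm:laplace}
Fix $\sigma^2\in(0,1/4)$. Suppose an estimator is drawn at random, independently of the data, and its privacy levels satisfy $\E\sum_i\eps_i\le K$. Then its worst-case mean squared error is at least $(2-o(1))/K^2$ as $K\to\infty$, uniformly in $n$.
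\end{clm}

\paragraph{The role of rationing}
If each agent simply receives the estimate or does not, the inflation of deterministic mechanisms is polynomial in $n$ for fixed $m$.

\begin{clm}\label{clm:noration}
Let $f-o\equiv1$ and $n\ge\max\{32,8(m+1)\}$. A deterministic, truthful, individually rational mechanism with linear estimators and $q_i\in\{0,1\}$ can have $m$-inflation $\alpha$ only if $\alpha>\sqrt{n/(128(m+1))}$.
\end{clm}

\appendix

\section{Proofs of the Main Theorems}

We repeatedly use the following identity, obtained by maximizing a quadratic in $u$:
\begin{equation}\label{eq:var}
\cN(\eps)=\max_{u\ge0}G(u,\eps),\qquad G(u,\eps)=\sum_i\bigl(2u\eps_i-u^2\eps_i^2\bigr)-\lambda u^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

We begin with (b). Let $T(N)=\Phi(\tau(N))$, which is non-decreasing and less than $n$, and let $I=\{N\in(0,n]:N\le T(N)\}$. By Claim~\ref{clm:caps}, every feasible $\eps$ has $\cN(\eps)\in I$. Every fixed point of $T$ also lies in $I$.

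Suppose $I\neq\emptyset$, and let $N^*=\sup I$. Each $N\in I$ satisfies $N\le T(N)\le T(N^*)$, so $N^*\le T(N^*)$. Applying $T$ to this inequality shows that $T(N^*)\in I$. Hence $T(N^*)=N^*$, and $N^*$ is the greatest fixed point.

The maximizer $\eps^*=x/u$ from Claim~\ref{clm:caps} for the vector $\tau(N^*)$ has $\cN(\eps^*)=N^*$. It is therefore feasible, and optimal. Any optimal $\eps$ satisfies $\eps\le\tau(N^*)$ and $\cN(\eps)=\Phi(\tau(N^*))$, so it equals $\eps^*$. Finally, $\sum_ix_i=N^*$ gives $\eta^*=N^*/u$ and $w_i=x_i/N^*=\min\{1/N^*,\tau_i(N^*)/\eta^*\}$.

For (c), let $N>0$ be a fixed point of $T$, so that $B(N)>0$. Take $u$ from Claim~\ref{clm:caps} and set $\theta=uB(N)$. Then $x_i=x_i(\theta)$, $N=M(\theta)$, and $D(\theta)=\lambda u^2$, which is~\eqref{eq:root}.

Conversely, let $\theta>0$ satisfy~\eqref{eq:root} and put $N=M(\theta)$. Then $B(N)>0$, and $u=\theta/B(N)$ satisfies the equation of Claim~\ref{clm:caps} for $\tau(N)$. Hence $T(N)=M(\theta)=N$. All positive roots lie in $(0,\max_ic_i)$, where $M$ is strictly increasing. So the greatest fixed point corresponds to the largest root, and the formulas follow from (b).

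For (a), fix $\eta$. Given a vector $h\ge0$ with $\sum_ih_i\ge1$, choose $W$ with $\sum_i\min\{W,h_i\}=1$. The vector $(\min\{W,h_i\})_i$ uniquely minimizes $\sum_i(w_i^2-2Ww_i)$ over $0\le w\le h$. It therefore uniquely minimizes the variance among weight vectors $w\le h$.

Let $T_\eta(N)$ be the effective sample size of this vector for $h=\tau(N)/\eta$, and let $T_\eta(N)=0$ if $\sum_ih_i<1$. The function $T_\eta$ is non-decreasing and less than $n$, and every feasible value $N$ satisfies $N\le T_\eta(N)$. The argument for (b) now applies with $T_\eta$ in place of $T$. It allows $h_i=\infty$, so part (a) also covers agents with zero cost. \qed

\subsection{Proof of Theorem~\ref{thm:mech}}\label{app:mech}

\paragraph{Accuracy}
Suppose step 1 is feasible, as otherwise $\OPT(\alpha c_{>m})=\infty$. We show that $\cN(\eps)\ge N$, which is the claimed inflation bound. Sort the reports so that $c_1\le\dots\le c_n$, and put
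\[
u=\theta/b(N),\qquad x_j=\min\{1,\theta/c_j\},\qquad y_j=u\eps_j\in[0,1]\qquad(j\in[n]).
\]
By Claim~\ref{clm:caps} and~\eqref{eq:var},
\[
N=\sum_{j>m}\psi(x_j)-\lambda u^2,\qquad \cN(\eps)\ge\sum_{j=1}^n\psi(y_j)-\lambda u^2 .
\]
Step 2 gives the following values.
\begin{itemize}
\item An agent $i<m$ sees $a_{m-1}=c_m\ge c_i$, so $y_i=x_m$.
\item Agent $m$ sees $a_m=c_{m+1}\ge c_m$. She is not excluded, and $y_m\ge x_{m+1}$.
\item An agent $j>m$ sees $a_m=c_m\le c_j$. Either $y_j=x_j$, or $c_j>R\kappa_j$ and $y_j=0$.
\end{itemize}
Let $X$ be the set of excluded agents. It suffices to prove that
\begin{equation}\label{eq:cover}
\sum_{j\in X}\psi(x_j)\le(m-1)\psi(x_m)+\psi(x_{m+1}).
\end{equation}
Let $\delta_j=x_j(1-x_j)$ and $D=\sum_{j>m}\delta_j=\lambda u^2>0$. At most one agent $j>m$ has $\delta_j>D/2$. Her term in~\eqref{eq:cover}, if present, is at most $\psi(x_{m+1})$.

Consider any other $j\in X$. The vector solved for her in step 2 is $c_{>m}$ with $c_j$ lowered to $c_m$. Claim~\ref{clm:statics}(iii) gives $\theta_j\ge\theta/2$, so $\kappa_j\ge\max\{c_m,\theta/2\}$. Therefore
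\[
\psi(x_j)\le\frac{2\theta}{c_j}\le\frac{2\theta}{R\max\{c_m,\theta/2\}}\le\frac{4x_m}{R}.
\]
These terms sum to at most $4nx_m/R=(m-1)x_m\le(m-1)\psi(x_m)$, which proves~\eqref{eq:cover}.

\paragraph{Monotonicity}
Fix agent $i$ and the other reports, and drop the index $i$ from $e_i$, $p_i$, and $\kappa_i$. When she reports $z$, step 1 solves
\[
\bigl(\max\{z,a_m\},a_{m+1},\dots,a_{n-1}\bigr).
\]
Let $b_z$ be the resulting value of $b(N)$, with $b_z=0$ if this vector is infeasible. By Claim~\ref{clm:statics}(i), $b_z$ is non-increasing in $z$. If $b_{a_m}=0$, then $e\equiv0$ and there is nothing to prove, so assume $b_{a_m}>0$. Define the non-increasing function
\[
g(t)=\begin{cases}
1/\max\{a_{m-1},\theta_i\}&0<t\le a_{m-1},\\
1/\kappa&a_{m-1}<t\le\kappa,\\
1/t&\kappa<t\le R\kappa,\\
0&t>R\kappa .
\end{cases}
\]
Its integral is at most $1+1+\ln R=\alpha$.

For $t\le a_m$ we have $b_t=b_{a_m}$ and $e(t)=b_tg(t)$ by construction. For $a_m\le t\le R\kappa$, $e(t)$ is the optimal level of the agent with cost $t$ in the solved vector, or $0$ if that vector is infeasible. By Claim~\ref{clm:statics}, this level is non-increasing in $t$, and it equals $b_{a_m}/\kappa=b_t/\kappa$ for $t\le\kappa$. It is also at most $b_t/t$. Hence $e$ is non-increasing, and $e(t)\le b_tg(t)$ for all $t>0$.

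\paragraph{The access probabilities are valid}
Since $b_t$ and $g$ are non-increasing,
\begin{equation}\label{eq:envelope}
e(\max\{t,z\})\le b_z\,g(t)\qquad\text{for all }t,z>0 .
\end{equation}
Consequently
\[
p(z)=\int_0^\infty e(\max\{t,z\})\,dt\le\alpha b_z .
\]
If step 1 is feasible, then $0<\alpha b_z=B(N)\le B(\cN(\eps))$ by the accuracy bound, so $q_i\in[0,1]$. Otherwise $p(z)=0$. In both cases the agent's expected benefit is exactly $p(z)$.

\paragraph{Incentives}
An agent with true cost $c$ who reports $z$ has utility $o+p(z)-c\,e(z)$. Reporting $c$ gives $o+\int_c^\infty e\ge o$. Its advantage over reporting $z$ is $\int_c^z(e(t)-e(z))\,dt$. This is non-negative for both $z>c$ and $z<c$, because $e$ is non-increasing.

\paragraph{Running the lotteries}
Let $\Gamma=\int_0^\infty g\le\alpha$. Draw $t$ with density $g/\Gamma$, and grant access with probability
\[
\frac{\Gamma\,e(\max\{t,c_i\})}{g(t)\,B(\cN(\eps))}.
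\]
This number is at most $1$ by~\eqref{eq:envelope}, and its expectation is $q_i$. Evaluating it requires solving one more cost vector.

Finally, $\alpha-\ln(n/m)=2+\ln\frac{4m}{m-1}\le2+\ln8<4.1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let the costs be $CU_1,\dots,CU_n$, with $U_i$ i.i.d.\ uniform on $(0,1]$ and order statistics $U_{(1)}\le\dots\le U_{(n)}$. Let $s(c)$ be the expectation of $\sum_i\eps_i$ on profile $c$.

\paragraph{Part (a)}
A linear estimator has variance at least $2/(\sum_i\eps_i)^2$. By Jensen's inequality, the mechanism's expected variance is at least $2/s(c)^2$. The levels $\tau_j=1/(\alpha CU_{(j)})$, $j>m$, are feasible for the benchmark. Hence $2/s(c)^2\le(\sigma^2\sum_j\tau_j^2+2)/(\sum_j\tau_j)^2$, that is,
\[
C\,s(c)\ge\frac1\alpha\sum_{j>m}\frac1{U_{(j)}}\cdot\Bigl(1+\frac{\sigma^2}{2\alpha^2C^2}\sum_{j>m}U_{(j)}^{-2}\Bigr)^{-1/2}.
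\]
The left side has expectation at most $n$ by Claim~\ref{clm:rent}. Letting $C\to\infty$, monotone convergence gives $\alpha n\ge\sum_{j>m}\E[1/U_{(j)}]$. Since $U_{(j)}$ has the $\mathrm{Beta}(j,n+1-j)$ distribution, $\E[1/U_{(j)}]=n/(j-1)$ for $j\ge2$, and it is infinite for $j=1$. This proves (a).

\paragraph{Part (b)}
Suppose that, for some $\beta\in(0,1)$ and infinitely many $n$, there is a mechanism with $m$-inflation at most $\beta^4\ln n$. Since $\OPT$ is non-decreasing in the costs, we may take $\alpha=\beta^4\ln n$. Fix $K$ so large that $f(2\beta^2/K^2)-o\ge\beta\bar B$ and the bound of Claim~\ref{clm:laplace} exceeds $2\beta^2/K^2$. Put $C=n\bar B/(\beta K)$, so that $\E\,s(c)\le\beta K$ by Claim~\ref{clm:rent}.

For the benchmark, consider the levels
\[
\tau_j=\frac{\beta\bar B}{\alpha CU_{(j)}}=\frac{K}{\beta^2\ln n}\cdot\frac1{nU_{(j)}},\qquad j>m .
\]
The order statistics are jointly distributed as $Y_j/Y_{n+1}$, where $Y_j$ is the sum of the first $j$ terms of an i.i.d.\ standard exponential sequence. Almost surely $Y_j/j\to1$, so $\sum_{m<j\le n}1/Y_j\sim\ln n$ and $\sum_jY_j^{-2}<\infty$. Hence $\sum_j\tau_j\to K/\beta^2$ and $\sum_j\tau_j^2\to0$ in probability.

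The variance of the estimator $\tau$ therefore tends in probability to $2\beta^4/K^2$. For large $n$, it is at most $2\beta^2/K^2$ with probability at least $\beta$. On that event its benefit is at least $\beta\bar B$, so it is feasible for the costs $\alpha c_{>m}$, and $\OPT(\alpha c_{>m})\le2\beta^2/K^2$.

Because $\E\,s(c)\le\beta K$, some profile in this event has $s(c)\le K$. On that profile the mechanism has worst-case mean squared error at most $2\beta^2/K^2$, which contradicts the choice of $K$. \qed

\section{Proofs of Supporting Claims}\label{app:claims}

\subsection{In the Known-Cost Model}

\subsubsection{Proof of Claim~\ref{clm:caps}}
By~\eqref{eq:var}, we may maximize $G$ jointly in $u$ and $\eps$. For fixed $u>0$, the unique maximizer over $0\le\eps\le\tau$ is $\eps_i=\min\{\tau_i,1/u\}$, with value $F(u)=\sum_i\psi(u\tau_i)-\lambda u^2$. The function $F$ is differentiable and strictly concave, $F'(0)>0$, and $F(u)\to-\infty$. So it has a unique maximizer, which is the unique positive zero of
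\[
uF'(u)/2=\sum_ix_i(1-x_i)-\lambda u^2 .
\]
At this point, $F(u)=\sum_i(2x_i-x_i^2)-\sum_i(x_i-x_i^2)=\sum_ix_i$. \qed

\subsubsection{Proof of Claim~\ref{clm:statics}}
(i) Every estimator feasible at $y'$ is feasible at $y$, so $N\ge N'$. If $\eps$ is feasible at $y'$, it is optimal there, and $\eps'=\eps$ by uniqueness. Otherwise $y'\eps_i>B(N)\ge B(N')\ge y'\eps_i'$.

(ii) We have $y'\eps_i=y'B(N)/\max\{y,\theta\}\le B(N)$. So $\eps$ is feasible at $y'$, and the first case of (i) applies.

(iii) Let $\rho=\theta/\theta'$, and assume $\rho<1$, since otherwise the bound is trivial. Write $x_j=x_j(\theta)$ at $c_i=y$, and let $D'=\sum_j\delta_j>0$. If $j\ne i$ and $x_j'<1$, then $x_j=\rho x_j'$, so $x_j(1-x_j)\ge\rho\delta_j$. If $x_j'=1$, this inequality holds because $\delta_j=0$. Using~\eqref{eq:root} at both optima, together with $B(N)\ge B(N')>0$, we get
\[
\rho(D'-\delta_i)\le\sum_jx_j(1-x_j)=\frac{\lambda\theta^2}{B(N)^2}\le\rho^2\frac{\lambda\theta'^2}{B(N')^2}=\rho^2D' .
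\]
Dividing by $\rho D'$ gives $\rho\ge1-\delta_i/D'$. \qed

\subsection{In the Unknown-Cost Model}

\subsubsection{Proof of Claim~\ref{clm:rent}}
Fix $i$. Let $e(z)$ be her expected privacy level, and $v(z)$ her expected utility minus $o$, when her cost is $z$ and she reports it. Then $0\le v\le\bar B$, and truthfulness gives $v(z)\ge v(z')+(z'-z)e(z')$ for all $z,z'$. Exchanging $z$ and $z'$ and adding shows that $e$ is non-increasing. Summing the inequality over finer and finer partitions of $[a,C]$ gives $\int_a^Ce\le v(a)-v(C)\le\bar B$. Letting $a\to0$, we get $\E\,\eps_i\le\bar B/C$. \qed

\subsubsection{Proof of Claim~\ref{clm:laplace}}
Let $L=K^{-3/4}$. For $|\mu|\le L$ and large $K$, define a distribution $P_\mu$ on $\{-\frac12,0,\frac12\}$ by
\[
P_\mu(\pm\tfrac12)=2\sigma^2+2\mu^2\pm\mu,\qquad P_\mu(0)=1-4\sigma^2-4\mu^2 .
\]
It has mean $\mu$ and variance $\sigma^2$, and $\mathrm{KL}(P_\mu\|P_0)\le\chi^2(P_\mu\|P_0)=O(L^2)$. Its derivative $\dot P_\mu$ in $\mu$ has total mass zero, and the positive part of $\dot P_\mu$ has mass $1+4|\mu|$.

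Fix $\gamma>0$ and one realization $\hat\mu$ of the estimator, with $S=\sum_i\eps_i$. The set $H=\{i:\eps_i>\gamma\}$ has at most $S/\gamma$ elements. Let $Q_\mu$ be the law of $\hat\mu$ when the agents in $H$ draw from $P_0$ and the others from $P_\mu$. By Pinsker's inequality, $Q_\mu$ is within total variation distance $O(L\sqrt{S/\gamma})$ of the law of $\hat\mu$ under $P_\mu^n$.

For an event $O$, the product rule gives
\[
\frac{d}{d\mu}Q_\mu(O)=\sum_{i\notin H}\sum_a\dot P_\mu(a)\,Q_\mu(O\mid d_i=a).
\]
For each $i$, the three conditional probabilities are within a factor $e^{\eps_i}$ of each other. They therefore differ by at most $(e^{\eps_i}-1)Q_\mu(O)\le e^\gamma\eps_iQ_\mu(O)$. So the derivative has absolute value at most $rS\,Q_\mu(O)$, where $r=(1+4L)e^\gamma$. For $0<t<L$ and $|\mu|\le L-t$, it follows that
\[
Q_{\mu+t}(\hat\mu\le\mu)+Q_{\mu-t}(\hat\mu>\mu)\ge e^{-rSt}\bigl(Q_\mu(\hat\mu\le\mu)+Q_\mu(\hat\mu>\mu)\bigr)=e^{-rSt}.
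\]
Integrate this over $|\mu|\le L-t$. If $\nu$ is uniform on $[-L,L]$ and the data are drawn from $P_\nu^n$, we obtain
\[
\Pr[|\hat\mu-\nu|\ge t]\ge(1-t/L)e^{-rSt}-O(L\sqrt{S/\gamma}).
\]
The right side is convex and decreasing in $S$. By Jensen's inequality, we may average over the choice of estimator and replace $S$ by $K$. For $t=s/K$ with $s>0$ fixed, the bound tends to $\exp(-e^\gamma s)$ as $K\to\infty$. Fatou's lemma then gives
\[
\liminf_{K\to\infty}K^2\,\E(\hat\mu-\nu)^2\ge\int_0^\infty2s\exp(-e^\gamma s)\,ds=2e^{-2\gamma}.
\]
None of the bounds depends on $n$ or on the estimator. Letting $\gamma\to0$ completes the proof. \qed

\subsubsection{Proof of Claim~\ref{clm:noration}}
Suppose $\alpha^2\le n/(128(m+1))$. Let $u=\sqrt{(m+1)/\lambda}$, and define a high cost $h$ by $u/(\alpha h)=8(m+1)/n\le1$. Then
\[
\frac1{\lambda h^2}=\frac{64\alpha^2(m+1)}{n^2}\le\frac1{2n}.
\]
Let $\ell=\min\{h/2,u/\alpha\}$. Give each agent cost $\ell$ or $h$, independently and with equal probability, and let $\Lambda$ be the set of agents with cost $\ell$. Call the profile \emph{good} if $n/4\le|\Lambda|\le3n/4$. On a good profile, evaluating the definition of $\Phi$ at $u$ shows that the benchmark has effective sample size at least
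\[
(|\Lambda|-m)+\frac n4\cdot\frac{8(m+1)}n-(m+1)=|\Lambda|+1 .
\]
Let $J$ be the set of agents $i$ who would get $\eps_i>0$ by reporting $h$, given the other reports. At that report, individual rationality forces $q_i=1$ and $\eps_i\le1/h$. Truthfulness for cost $\ell$ then forces $\eps_i\le1/h$ at report $\ell$ as well. Agents outside $J\cup\Lambda$ have $\eps_i=0$. By~\eqref{eq:var},
\[
\cN(\eps)\le|\Lambda\setminus J|+\max_{v\ge0}\Bigl(\frac{2v|J|}h-\lambda v^2\Bigr)=|\Lambda\setminus J|+\frac{|J|^2}{\lambda h^2}\le|\Lambda\setminus J|+\frac{|J|}2 .
\]
Thus $\Delta=|\Lambda\cap J|-|J|/2$ is at most $-1$ on good profiles, and it is always at most $n/2$. By Hoeffding's inequality, a profile fails to be good with probability at most $2e^{-n/8}$. Hence $\E\Delta\le-1+(n+2)e^{-n/8}<0$ for $n\ge32$. But the event $i\in J$ does not depend on $c_i$, so $\E\Delta=0$, a contradiction. \qed

\end{document}
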